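\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,enumerate,booktabs}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\YY}{\mathbf{Y}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\1}{\mathbf{1}}
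\newcommand{\de}{\,\mathrm{d}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{\bf The attainable values of Azadkia \& Chatterjee's rank correlation: no hidden inequalities and an undecidable boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variable selection and network analysis with Azadkia \& Chatterjee's rank correlation $\xi$, or with its multi-response extension $T$ due to Ansari and Fuchs, compare many coefficients of one random vector. We study how these coefficients constrain each other. First, every array of numbers in $(0,1)$, indexed by a response and a non-empty set of predictors and strictly increasing in that set, is the array of $\xi$-values of a copula with a smooth positive density. Hence the bounds $0\le\xi\le1$ and the information gain inequality imply every continuous inequality between these values. In particular, every matrix with unit diagonal and off-diagonal entries in $(0,1)$ is a matrix of Chatterjee correlations, and every complete directed network with weights in $(0,1)$ is a network of $T$-values. Second, once the entries $0$ and $1$ are admitted, no effective description exists. In every sufficiently large fixed dimension, no algorithm decides whether a rational matrix is a matrix of Chatterjee correlations, the set of these matrices is not semialgebraic, and the implications between polynomial conditions that hold on it cannot be enumerated. This is true both for arbitrary non-degenerate margins and for continuous margins. The proof uses singular distributions and a very large dimension, which we do not compute.
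\end{abstract}

\noindent{\it Keywords:} compatibility problem, conditional independence, information gain inequality, measures of predictability, undecidability

\section{Introduction}

In a regression problem with many variables, a measure of dependence is rarely computed only once. Variable selection compares its values for different sets of predictors, and network methods let every variable act in turn as the response. A coefficient made for such comparisons is
\begin{equation}\label{xi}
\xi(Y,\XX):=\frac{\int\Var\big(P(Y\ge y\mid\XX)\big)\de P^Y(y)}{\int\Var\big(\1_{\{Y\ge y\}}\big)\de P^Y(y)},\qquad \xi(Y,\emptyset):=0,
\end{equation}
which goes back to \cite{DSS,Cha,AC}. It depends on $\XX$ only through $\sigma(\XX)$. In the terminology of Ansari and Fuchs \cite{AF}, it is a \emph{measure of predictability}:
\begin{enumerate}[({A}1)]
\item $0\le\xi(Y,\XX)\le1$,
\item $\xi(Y,\XX)=0$ exactly if $Y$ and $\XX$ are independent,
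\item $\xi(Y,\XX)=1$ exactly if $Y$ is almost surely a function of $\XX$.
\end{enumerate}
Two further properties, proved in \cite{AC}, relate different values of $\xi$:
\begin{enumerate}[({P}1)]
\item \emph{Information gain inequality}: $\xi(Y,\XX)\le\xi(Y,(\XX,\ZZ))$.
\item Equality holds in (P1) exactly if $Y$ and $\ZZ$ are conditionally independent given $\XX$.
\end{enumerate}
Ansari and Fuchs showed that all five properties pass to responses $\YY=(Y_1,\dots,Y_q)$ if one sets
\begin{equation}\label{T}
T(\YY,\XX):=1-\frac{\sum_{i=1}^q\big[1-\xi(Y_i,(\XX,Y_1,\dots,Y_{i-1}))\big]}{\sum_{i=1}^q\big[1-\xi(Y_i,(Y_1,\dots,Y_{i-1}))\big]}\,.
\end{equation}
They use $T$ for the forward selection algorithm MFOCI and for directed networks between groups of variables. A different extension, which also reduces to $\xi$ for $q=1$, is given in \cite{HLW}.

These applications depend on the joint behaviour of all the numbers $\xi(Y_i,\YY_S)$, where $\YY_S=(Y_j)_{j\in S}$ is a subvector of $\YY=(Y_1,\dots,Y_d)$. We call this family the \emph{$\xi$-array} of $\YY$, and we call $(\xi(Y_i,Y_j))_{i,j\le d}$ its \emph{Chatterjee matrix}. Pearson correlation matrices are positive semi-definite, and conditional entropies satisfy a chain rule and infinitely many further inequalities \cite{ZY,Mat}. What are the corresponding laws for $\xi$? Is strong predictability approximately transitive? Do the information gains have any structure that a search algorithm could use? In short, which arrays and matrices are attainable? This \emph{compatibility problem} has been studied for the classical coefficients (Subsection \ref{comparison}). To our knowledge it has been open for $\xi$. Our answer has two parts.

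\begin{enumerate}[(1)]
\item \emph{There are no hidden inequalities.} Every array that satisfies (A1) and (P1) strictly is attained exactly by a copula with a smooth positive density (Theorem \ref{thmA}). So (A1) and (P1) imply all continuous inequalities for $\xi$-arrays. Every strictly increasing set function with values in $[0,1)$ that vanishes at $\emptyset$ arises as $S\mapsto T(\YY,\XX_S)$, for any number of responses (Corollary \ref{corT}).

\item \emph{The boundary is undecidable.} By (1), the off-diagonal entries of Chatterjee matrices fill an open cube and lie in its closure. Nevertheless there is a dimension $d_0$ such that, for every fixed $d\ge d_0$, no algorithm decides whether a rational $d\times d$ matrix is a Chatterjee matrix. The set of Chatterjee matrices is not semialgebraic, and no effective list of axioms yields all valid implications between polynomial conditions on their entries (Theorem \ref{thmB}). This holds both with and without the requirement of continuous margins. The dimension $d_0$ is very large, and the distributions used are singular.
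\end{enumerate}

The second result rests on a rigidity property of $\xi$. Certain linear equations among the pairwise coefficients of eight variables force two commuting measure-preserving involutions to exist (Lemma \ref{frame}). From these we build an action of an infinite group whose local statistics can be read off a single matrix. Sections \ref{sec2} and \ref{sec3} contain the results, and Sections \ref{sec4} and \ref{sec5} the proofs.

Throughout, the components of all random vectors are real-valued and non-degenerate, $\N=\{1,2,\dots\}$ and $[d]=\{1,\dots,d\}$. Identities between random variables, events and $\sigma$-algebras are meant up to null sets.

\section{Attainable Values of $\xi$ and $T$}\label{sec2}

We first determine the closure of the set of $\xi$-arrays and then draw the consequences for $T$.

\subsection{Completeness of the Information Gain Inequality}

For $d\ge2$, let $\cP_d$ be the polytope of all families $a=(a_i(S))$, indexed by $i\in[d]$ and $S\subseteq[d]\setminus\{i\}$, such that
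\[
0=a_i(\emptyset)\le a_i(S)\le a_i(S')\le1\qquad\text{for }S\subseteq S'.
\]
By (A1) and (P1), every $\xi$-array lies in $\cP_d$. Call $a$ \emph{strict} if $a_i(S)<a_i(S')<1$ whenever $S\subsetneq S'$. After discarding the coordinates $a_i(\emptyset)$, the strict arrays are the interior points of $\cP_d$.

\begin{theorem}[Attainable arrays]\label{thmA}
Let $a\in\cP_d$ be strict and let $\varepsilon>0$. There is a random vector $\YY$ with uniform margins and a strictly positive $C^\infty$ density on $[0,1]^d$ such that
\[
\xi(Y_i,\YY_S)=a_i(S)\qquad\text{for all }i\in[d]\text{ and }S\subseteq[d]\setminus\{i\}.
\]
Its copula can be chosen within uniform distance $\varepsilon$ of the independence copula.
\end{theorem}

Since strict arrays are dense in $\cP_d$, the following is immediate.

\begin{corollary}[Completeness]\label{complete}
Let $F\colon\cP_d\to\R$ be continuous. Then $F\ge0$ on the $\xi$-arrays of all copulas with a smooth positive density if and only if $F\ge0$ on $\cP_d$.
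\end{corollary}

\begin{remark}
For one fixed response, Theorem \ref{thmA} is an analogue of the results of Cover and Van Campenhout \cite{CVC,VC} on the Bayes errors of subsets of measurements. The new point is that all $d$ rows can be prescribed at once, although every variable is both a response and a predictor. That a single value of $\xi$ is arbitrary near independence was shown by B\"ucher and Dette \cite{BD}. Our construction combines this effect with the secret sharing scheme of Ito, Saito and Nishizeki \cite{ISN}.
\end{remark}

\subsection{Consequences for Networks and Variable Selection}

\begin{corollary}[Attainable values of $T$]\label{corT}
Partition $[d]$ into non-empty groups $I_1,\dots,I_r$ with $r\ge2$. For each $k$, let $v_k$ be a strictly increasing function on the subsets of $[d]\setminus I_k$ with $v_k(\emptyset)=0$ and $v_k<1$. Then some copula with a smooth positive density satisfies
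\[
T(\YY_{I_k},\YY_S)=v_k(S)\qquad\text{for all }k\text{ and }S\subseteq[d]\setminus I_k,
\]
for every ordering of the responses within each group.
\end{corollary}

\begin{example}[Networks]\label{network}
Given numbers $t_{kl}\in(0,1)$ for $k\ne l$, take
\[
v_k(S)=1-\prod_{l\ne k}(1-t_{kl})^{|S\cap I_l|/|I_l|}.
\]
Then $T(\YY_{I_k},\YY_{I_l})=t_{kl}$. With groups of size one, every matrix with unit diagonal and off-diagonal entries in $(0,1)$ is a Chatterjee matrix. For instance, $\xi(Y_2,Y_1)=\xi(Y_3,Y_2)=0.99$ is compatible with $\xi(Y_3,Y_1)=0.01$.
\end{example}

\begin{example}[Variable selection]
Let $1\le k<p$ and $0<\varepsilon<1/2$, and fix a set $S^*\subseteq[p]$ of size $k$. Put $v(S)=\varepsilon|S|/p$ if $|S|\le k$ and $S\ne S^*$, and $v(S)=1-\varepsilon+\varepsilon|S|/(2p)$ otherwise. By Corollary \ref{corT}, $v(S)=T(\YY,\XX_S)$ for a smooth distribution with any prescribed number of responses. Values at sets other than $S^*$ do not reveal which of the remaining $k$-sets is $S^*$. So a deterministic search that sees only the exact values $T(\YY,\XX_S)$ needs at least $\binom pk-1$ of them, in the worst case, to find $k$ predictors with $T>\varepsilon$, although some $k$ predictors have $T>1-\varepsilon$.
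\end{example}

\section{Undecidability of the Compatibility Problem}\label{sec3}

Let $\cM_d$ be the set of all $d\times d$ Chatterjee matrices, and let $\cM_d^c$ be the subset attained by vectors with continuous margins. Example \ref{network} settles membership unless some off-diagonal entry equals $0$ or $1$. Such entries create new constraints. If $\xi(X_1,X_2)=0$, then the centred functions of $X_1$ are orthogonal to those of $X_2$, and Bessel's inequality gives
\[
\xi(Y,X_1)+\xi(Y,X_2)\le1 .
\]
No trace of this inequality remains when $\xi(X_1,X_2)$ is small but positive. We now show that constraints of this conditional kind cannot be classified.

\subsection{Main Result}

A set is \emph{semialgebraic} if it is defined by a finite Boolean combination of polynomial equations and inequalities. It is semialgebraic \emph{over $\Q$} if the coefficients can be chosen rational. A \emph{law} is such a Boolean combination, with rational coefficients, in the entries of a matrix. The implication just displayed is a law that holds on $\cM_3$. A set is \emph{recursively enumerable} if an algorithm lists its elements.

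\begin{theorem}[Undecidability]\label{thmB}
There is $d_0\in\N$ such that, for every $d\ge d_0$ and for both $\cM=\cM_d$ and $\cM=\cM_d^c$, the following hold.
\begin{enumerate}[(i)]
\item The set of rational matrices in $\cM$ is not recursively enumerable. In particular, no algorithm decides whether a given rational $d\times d$ matrix lies in $\cM$.
\item The set $\cM$ is not semialgebraic.
\item The set of laws that hold on $\cM$ is not recursively enumerable.
\end{enumerate}
\end{theorem}

All three statements follow from the next one, which places the complement of any recursively enumerable set inside the compatibility problem.

\begin{theorem}[Encoding]\label{thmC}
Let $K\subseteq\N$ be recursively enumerable. There are $d\in\N$ and a set $\cS\subseteq\R^{d\times d}\times(0,\infty)$, semialgebraic over $\Q$, such that
\[
\{x: (M,x)\in\cS\text{ for some }M\in\cM_d\}=\{1/n: n\in\N\setminus K\},
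\]
and for each $n\notin K$ the matrix $M$ can be chosen rational. The same holds for $\cM_d^c$, with another set $\cS$.
\end{theorem}

\begin{remark}
\begin{enumerate}[(i)]
\item By Example \ref{network}, a single polynomial inequality $F\ge0$ holds on $\cM_d$ exactly if it holds on a cube, and this is decidable. Part (iii) of Theorem \ref{thmB} is thus a statement about conditional inequalities.
\item Our matrices contain off-diagonal entries equal to $1$, so the underlying distributions have no Lebesgue density. We make no claim about the problem restricted to absolutely continuous distributions.
\end{enumerate}
\end{remark}

\subsection{Comparison with Other Coefficients}\label{comparison}

Table \ref{tab} lists the solutions of the compatibility problem for several classical coefficients. For Spearman's rho, every correlation matrix is attainable if $d\le9$ \cite{DL}, and this fails if $d\ge12$ \cite{WWW}.

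\begin{table}[h]
\centering\small
\begin{tabular}{llc}
\toprule
Coefficient & Attainable matrices with unit diagonal & Decidable\\
\midrule
Pearson & positive semi-definite matrices & yes\\
Kendall & the cut polytope \cite{MNS} & yes\\
Tail dependence & a rational polytope \cite{EHW,FSS} & yes\\
Chatterjee & a set between an open cube and its closure & no, for $d\ge d_0$\\
\bottomrule
\end{tabular}
\caption{The compatibility problem for $d\times d$ matrices and continuous margins.}\label{tab}
\end{table}

The results closest to Theorem \ref{thmB} come from information theory. Kaced and Romashchenko \cite{KR} found conditional inequalities for entropy that have no unconditional version. Li \cite{Li} and K\"uhne and Yashfe \cite{KY} proved that implications between conditional independence statements for discrete variables are undecidable, by encoding word problems. There the number of variables grows with the instance, and the statements involve groups of variables. Here the dimension is fixed and only pairwise coefficients are given. For quantum correlations, undecidability was proved by Slofstra \cite{Slo} and, in fixed size, by Fu, Miller and Slofstra \cite{FMS}.

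From these works we take the ideas of encoding a group by local relations, in particular by commuting involutions, and of placing the input in the numerical values. Reading Boolean relations from pairwise probabilities is familiar from correlation polytopes \cite{Pit}. Controlling frequencies by local rules is familiar from tilings \cite{HM}. The external results we use are Higman's embedding theorem \cite{Hig}, Mihailova's subgroup \cite{Mih} and quantifier elimination over the reals \cite{BPR}.

\section{Proofs from Section \ref{sec2}}\label{sec4}

\begin{proof}[Proof of Theorem \ref{thmA}]
Fix an integer $m\ge2$. We construct a continuous map $\Phi$ that assigns to each $a\in\cP_d$ the $\xi$-array of a smooth copula, with $\|\Phi(a)-a\|_\infty\le18/m$.

\emph{Construction.} Let $D_1,\dots,D_d$ be uniform on $\Z_m=\{0,\dots,m-1\}$ and $\vartheta_1,\dots,\vartheta_d$ uniform on $(0,1)$, all independent. Put
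\[
\cU_i:=\{S\subseteq[d]\setminus\{i\}: a_i(S)>\vartheta_i\}.
\]
This family is closed under taking supersets within $[d]\setminus\{i\}$, and $P(S\in\cU_i)=a_i(S)$. Given these variables, draw a vector $(s_{i,S,j})_{j\in S}\in\Z_m^S$ independently for each $i$ and each non-empty $S\subseteq[d]\setminus\{i\}$. If $S\in\cU_i$, it is uniform among the vectors with sum $D_i$ modulo $m$. Otherwise it is uniform on $\Z_m^S$. Let $W_j$ record $\cU_1,\dots,\cU_d$ and all entries $s_{i,S,j}$ with last index $j$. Number its possible values $0,\dots,r-1$, in a way that does not depend on $a$.

Let $S\ne\emptyset$ and $i\notin S$. The data $(D_j,W_j)_{j\in S}$ reveal whether $S\in\cU_i$. If so, they determine $D_i$. If not, then no subset of $S$ lies in $\cU_i$. The data then contain only a proper subvector of each vector whose sum was constrained to be $D_i$, and $D_i$ is conditionally uniform.

Let $\eta_1,\dots,\eta_d$ be further independent variables with a smooth density of compact support in $(0,1)$. Let $g_a$ be the density of the vector with components
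\[
\frac{D_j}m+\frac{W_j+\eta_j}{mr},\qquad j\in[d].
\]
Let $\YY$ have density $p_a:=(1-1/m)g_a+1/m$ on $[0,1]^d$. This density is smooth and positive. It depends continuously on $a$ in the supremum norm, because the law of each $\cU_i$ does. Hence the $\xi$-array $\Phi(a)$ of $\YY$ is continuous in $a$.

Under $p_a$ the digits $\lfloor mY_j\rfloor$ are independent and uniform. So $F_{Y_j}$ is a smooth diffeomorphism of $[0,1]$ fixing all multiples of $1/m$. The vector with components $V_j:=F_{Y_j}(Y_j)$ has uniform margins, a smooth positive density and the same $\xi$-array as $\YY$. Its copula agrees with the independence copula on the grid of mesh $1/m$, and hence within $d/m$ everywhere.

\emph{Approximation.} For an event $A$, put $\varrho(A):=\inf_h\E(\1_A-h(\YY_S))^2$, where $h$ ranges over measurable functions with values in $[0,1]$. By \eqref{xi},
\[
1-\xi(Y_i,\YY_S)=6\int_0^1\varrho(\{V_i\ge v\})\de v.
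\]
Let $v'=\lceil mv\rceil/m$. Replacing $\{V_i\ge v\}$ by $\{Y_i\ge v'\}$ changes $\varrho$ by at most $1/m$, and so does replacing $p_a$ by $g_a$. Under $g_a$, the second paragraph of the construction gives $\varrho(\{Y_i\ge v'\})=(1-a_i(S))v'(1-v')$. Finally, $|v'(1-v')-v(1-v)|\le1/m$. Integration yields $\|\Phi(a)-a\|_\infty\le18/m$.

\emph{Exact attainment.} Let $a^*$ be strict. Choose $m\ge d/\varepsilon$ so large that the closed ball of radius $18/m$ around $a^*$, in the coordinates with $S\ne\emptyset$, lies in $\cP_d$. The continuous map $a\mapsto a^*+a-\Phi(a)$ sends this ball into itself. By Brouwer's theorem it has a fixed point $a$, and then $\Phi(a)=a^*$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corT}]
For $i\in I_k$ define $a_i$ by
\[
1-a_i(S)=2^{-|S\cap I_k|}\big(1-v_k(S\setminus I_k)\big).
\]
This array is strict, so Theorem \ref{thmA} applies. In \eqref{T}, each term of the numerator is then $1-v_k(S)$ times the corresponding term of the denominator.
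\end{proof}

\section{Proof of Theorems \ref{thmB} and \ref{thmC}}\label{sec5}

We treat the two classes of margins together. Put
\[
\lambda:=1\ \text{ for arbitrary margins},\qquad\lambda:=\tfrac12\ \text{ for continuous margins}.
\]
In the second case, every variable in a Chatterjee matrix is assumed to have a continuous distribution function. We write $\cM$ for the corresponding set of matrices. The proof has four steps.
\begin{enumerate}
\item Linear equations between values of $\xi$ produce commuting involutions.
\item Suitable matrices in $\cM$ therefore yield stationary random colourings of a fixed group.
\item Conversely, colourings with rational probabilities yield rational matrices in $\cM$.
\item Stationary colourings can test whether $n\notin K$.
\end{enumerate}

Let $L^2(X)$ be the space of square-integrable functions of $X$, and let $\E_X$ be the orthogonal projection onto it. Write $X\preceq X'$ if $\xi(X,X')=1$, that is, if $L^2(X)\subseteq L^2(X')$. A \emph{sign} is a variable uniform on $\{-1,1\}$. For a response $Y$, put $\iota_y:=\1_{\{Y\ge y\}}-P(Y\ge y)$, so that
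\begin{equation}\label{hilbert}
\xi(Y,X)=\int\|\E_X\iota_y\|^2\de P^Y(y)\Big/\int\|\iota_y\|^2\de P^Y(y).
\end{equation}

\bigskip\noindent{\bf Step 1: Rigidity.}

\begin{lemma}[Density]\label{dense}
If $P^Y(D)=1$, then the constants and the $\iota_y$ with $y\in D$ span a dense subspace of $L^2(Y)$.
\end{lemma}

\begin{proof}
Let $h(Y)$ be orthogonal to these functions. Then $G(y):=\E[h(Y)\1_{\{Y\ge y\}}]$ vanishes on $D$. Let $y\in\R$. If $D\cap[y,\infty)$ is empty, then $G(y)=0$. Otherwise choose $y_k\in D\cap[y,\infty)$ decreasing to the infimum of this set, and equal to it if it is attained. Then $P(y\le Y<y_k)\to0$, so $G(y)=\lim_kG(y_k)=0$. Thus $G\equiv0$ and $h(Y)=0$.
\end{proof}

We call a tuple $(Z;Z_1,Z_2,Z_3;C;S_1,S_2,S_3)$ of random variables a \emph{frame} if, for all distinct $i,j\in\{1,2,3\}$,
\begin{enumerate}[(F1)]
\item $C\preceq Z_j\preceq Z$,
\item $\xi(Z_i,Z_j)=\xi(Z_i,C)$,
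\item $\xi(Z,Z_1)+\xi(Z,Z_2)+\xi(Z,Z_3)=1+2\xi(Z,C)$,
\item $\xi(S_j,C)=0$ and $\xi(S_j,Z_j)=\lambda$.
\end{enumerate}
These are linear equations in the entries of a Chatterjee matrix. We call the $S_j$ \emph{witnesses}. An \emph{automorphism} of $L^2(Z)$ is a unitary operator that fixes the constants and is multiplicative on bounded functions. It acts on the events of $\sigma(Z)$ and preserves Boolean operations and probabilities.

\begin{lemma}[Frames]\label{frame}
Every frame has the following properties.
\begin{enumerate}[(i)]
\item The operators $2\E_{Z_1}-\id$ and $2\E_{Z_2}-\id$ are commuting involutive automorphisms of $L^2(Z)$.
\item There is a sign $f$, which is a function of $S_1$ and also of $Z_1$, with the following property. If $Z_1\preceq Z'$ and $\xi(S_1,Z')=\lambda$, then $\E_{Z'}h=\E[hf]\,f$ for every centred $h\in L^2(S_1)$, and
\[
\xi(S_1,X)=\lambda\|\E_Xf\|^2\qquad\text{for all }X\preceq Z'.
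\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H_j$ be the orthogonal complement of $L^2(C)$ in $L^2(Z_j)$. Bounded functions are dense in $H_j$. By (F1), (F2) and (P2), the $Z_j$ are pairwise conditionally independent given $C$. So the $H_j$ are pairwise orthogonal, and
\[
Q:=\E_Z-\E_C-\sum_{j=1}^3(\E_{Z_j}-\E_C)
\]
is an orthogonal projection with $Q1=0$. By \eqref{hilbert} and (F3), $Q\iota_y=0$ for $P^Z$-almost all $y$, where $\iota_y$ belongs to the response $Z$. Lemma \ref{dense} gives
\begin{equation}\label{span}
L^2(Z)=L^2(C)\oplus H_1\oplus H_2\oplus H_3 .
\end{equation}

Let $\{i,j,k\}=\{1,2,3\}$, and let $u\in H_i$ and $v\in H_j$ be bounded. Then $\E_{Z_i}(uv)=u\,\E_Cv=0$, and likewise $\E_{Z_j}(uv)=0$. Hence $uv\in H_k$ by \eqref{span}. In particular $u^2v^2$ is a function of $Z_k$, so $\E_{Z_i}(u^2v^2)=\E_C(u^2v^2)$. By conditional independence this reads
\begin{equation}\label{square}
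(u^2-\E_Cu^2)\,\E_Cv^2=0 .
\end{equation}
We claim that, for each $j$,
\begin{equation}\label{claim}
H_j\text{ contains a sign }f_j\text{ that is a function of }S_j .
\end{equation}

Let $\lambda=1$. Then $S_j\preceq Z_j$, and $S_j$ is independent of $C$. Take a bounded function $f_j$ of $S_j$ with mean $0$ and variance $1$. Then $f_j\in H_j$ and $\E_Cf_j^2=1$. Now \eqref{square}, with $u=f_i$ and $v=f_j$, gives $f_i^2=1$. This proves \eqref{claim}.

Let $\lambda=1/2$. We may assume that the $S_j$ are uniform on $[0,1]$. Put
\[
u_{j,y}:=P(S_j\ge y\mid Z_j)-(1-y)\in H_j,\qquad \lambda_j:=6\int_0^1\E_Cu_{j,y}^2\de y .
\]
Then $\E\lambda_j=1/2$, and $\lambda_j\le1$ because $S_j$ is independent of $C$. Let $\Omega_i\in\sigma(C)$ be the event that $\lambda_j>0$ for some $j\ne i$. Take $u=u_{i,y}$. Applying \eqref{square} with $v=u_{j,y'}$ and integrating over $y'$ shows that $u^2=\E_Cu^2$ on $\Omega_i$. Thus $\1_{\Omega_i}|u|$ is a function of $C$. It follows that $s:=\1_{\Omega_i}\operatorname{sgn}u$ satisfies $\E_Cs=0$, and therefore
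\[
\1_{\Omega_i}|u|=\E_C(us)=\E_C(\1_{\{S_i\ge y\}}s)=-\E_C(\1_{\{S_i<y\}}s)\le\min(y,1-y).
\]
Since $6\int_0^1\min(y,1-y)^2\de y=1/2$, we get $\lambda_i\le1/2$ on $\Omega_i$.

Where at least two of the $\lambda_j$ are positive, all three are therefore at most $1/2$. Elsewhere their sum is at most $1$. The sum has mean $3/2$, so $\lambda_1=\lambda_2=\lambda_3=1/2$ almost surely. Consequently $|u_{i,y}|=\min(y,1-y)$ almost surely for almost all $y$. By continuity in $L^1$ this also holds for $y=1/2$. So $P(S_i\ge1/2\mid Z_i)$ takes only the values $0$ and $1$, and \eqref{claim} holds with $f_i=2\cdot\1_{\{S_i\ge1/2\}}-1$.

In both cases, \eqref{square} with $v=f_j$ shows that $u^2$ is a function of $C$ for every bounded $u\in H_i$. By polarization, so is $uf_i$. Hence $H_i=L^2(C)f_i$. Since $f_1f_2\in H_3$, we also have $H_3=L^2(C)f_1f_2$. The variables $f_1$, $f_2$ and $f_1f_2$ have conditional mean zero given $C$. So $(f_1,f_2)$ is uniform on $\{-1,1\}^2$ and independent of $C$, and $\sigma(Z)=\sigma(C,f_1,f_2)$ by \eqref{span}. The two operators in (i) are induced by $f_2\mapsto-f_2$ and $f_1\mapsto-f_1$, respectively. This proves (i).

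For (ii) take $f=f_1$. A centred $h\in L^2(S_1)$ has $\E_{Z_1}h\in H_1$. Hence
\[
\E_{Z_1}h=\E_C(hf)\,f=\E[hf]\,f,
\]
because $hf$ is a function of $S_1$ and is thus independent of $C$. By (P2), $\E_{Z'}h=\E_{Z_1}h$. For $X\preceq Z'$ we get $\E_X\iota_y=\E[\iota_yf]\,\E_Xf$. Now \eqref{hilbert} gives $\xi(S_1,X)=\xi(S_1,Z_1)\|\E_Xf\|^2$.
\end{proof}

\bigskip\noindent{\bf Step 2: From matrices to colourings.}
Let
\[
G:=(\Z_2*\Z_2*\Z_2)^4
\]
be the direct product of four copies of the free product of three groups of order two. Let $\Sigma$ be the set of its twelve standard generators. Call $\{a,b\}\subseteq\Sigma$ a \emph{pair} if $a$ and $b$ belong to different copies. The defining relations of $G$ are $a^2=1$ for $a\in\Sigma$ and $ab=ba$ for all pairs.

Let $\bA$ be a finite non-empty alphabet. A \emph{colouring} is a random element $w=(w_g)_{g\in G}$ of $\bA^G$ such that $(w_{hg})_{g\in G}$ has the same law as $w$ for every $h\in G$. It is \emph{rational} if all its finite-dimensional probabilities are rational. Its \emph{edge statistic} is the family $\theta=(\theta_a)_{a\in\Sigma}$, where $\theta_a$ is the law of $(w_1,w_a)$ and $1$ is the identity of $G$. Each $\theta_a$ is symmetric, and both its margins equal the law of $w_1$.

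\begin{proposition}[Matrices and colourings]\label{colour}
For each $\bA$ there are $d\in\N$, a set $\cD\subseteq\R^{d\times d}$ and a map $\Theta$ on $\cD$, such that $\cD$ and the graph of $\Theta$ are semialgebraic over $\Q$ and the following hold.
\begin{enumerate}[(i)]
\item If $M\in\cD\cap\cM$, then $\Theta(M)$ is the edge statistic of a colouring.
\item The edge statistic of every rational colouring equals $\Theta(M)$ for some rational $M\in\cD\cap\cM$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of part (i)]
The rows and columns of the matrix are labelled by a variable $Z$, variables $C_a$ for $a\in\Sigma$, variables $B_I$ and $Z_I^+$ for $I\subseteq\bA$, and the auxiliary variables in (D1). Let $\cD$ be defined by the following conditions on the entries.
\begin{enumerate}[(D1)]
\item For each pair $\{a,b\}$, five auxiliary variables complete $(Z;C_a,C_b,\cdot\,;\cdot\,;\cdot,\cdot,\cdot)$ to a frame. Six more auxiliary variables $Z_1,Z_2,Z_3,C,S_2,S_3$ make $(Z;Z_1,Z_2,Z_3;C;B_I,S_2,S_3)$ a frame for every $I$.
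\item $Z\preceq Z_J^+$ and $B_J\preceq Z_J^+$ for all $J$, and $\xi(B_I,Z_J^+)=\lambda$ for $I\ne J$.
\item There is a probability measure $\pi$ on $\bA$ with $\xi(B_I,B_J)=\lambda\big(1-\pi(I\triangle J)/4\big)^2$ for $I\ne J$.
\item $\xi(B_\emptyset,C_a)=\xi(B_{\bA},C_a)=\lambda$ for all $a\in\Sigma$.
\end{enumerate}
The measure $\pi$ is determined by the entries $\xi(B_{\{\tau\}},B_\emptyset)$, $\tau\in\bA$.

Take a random vector whose matrix lies in $\cD$. By Lemma \ref{frame}(i), the operators $R_a:=2\E_{C_a}-\id$ on $L^2(Z)$ are automorphisms that satisfy the relations of $G$. They therefore extend to an action $g\mapsto R_g$ of $G$.

Let $b_I\in L^2(Z)$ be the sign that Lemma \ref{frame}(ii) attaches to $B_I$. Replacing $b_I$ by $-b_I$ if necessary, assume $\E b_Ib_\emptyset\ge0$. By (D2), that lemma applies to $B_I$ with $Z'=Z_J^+$ for every $J\ne I$. So for centred $h\in L^2(B_J)$ we have $\E_Zh=\E[hb_J]b_J$, and hence $\E[hb_I]=\E[hb_J]\,\E[b_Ib_J]$. This says that $\E_{B_J}b_I=\E[b_Ib_J]\,b_J$. We obtain
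\begin{equation}\label{read}
\xi(B_I,B_J)=\lambda(\E b_Ib_J)^2\quad(I\ne J),\qquad \xi(B_I,C_a)=\lambda\,\frac{1+\E[b_I\,R_ab_I]}2 .
\end{equation}

Put $E_I:=\{b_I\ne b_\emptyset\}$. By (D3) and \eqref{read}, $P(E_I)=\pi(I)/8$. Thus $P(b_I\ne b_J)\le1/4$, and all the correlations $\E b_Ib_J$ are positive. Using (D3) again, $P(E_I\triangle E_J)=\pi(I\triangle J)/8$. Consequently
\[
P(E_I\cap E_J)=\pi(I\cap J)/8 .
\]
The events $E_{\{\tau\}}$ are therefore disjoint, and $E_I$ is the union of those with $\tau\in I$.

By (D4) and \eqref{read}, $b_\emptyset$ and $b_{\bA}$ are fixed by $G$, and so is the event $E_{\bA}$. For each $g$, the events $R_gE_{\{\tau\}}$, $\tau\in\bA$, thus partition $E_{\bA}$. Setting $w_g=\tau$ on $R_gE_{\{\tau\}}$ defines a colouring under $P(\,\cdot\mid E_{\bA})$, and $w_1$ has law $\pi$. Since $b_I=b_\emptyset(1-2\cdot\1_{E_I})$, formula \eqref{read} gives
\[
\xi(B_I,C_a)=\lambda\big(1-P(E_I\triangle R_aE_I)\big)=\lambda\big(1-c_a(I)/4\big),\qquad c_a(I):=\theta_a\big(I\times(\bA\setminus I)\big).
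\]
So $\pi$ and the numbers $c_a(I)$ are semialgebraic functions of the matrix. By the symmetry of $\theta_a$,
\[
\theta_a(\tau,\tau)=\pi(\tau)-c_a(\{\tau\}),\qquad 2\theta_a(\tau,\tau')=c_a(\{\tau\})+c_a(\{\tau'\})-c_a(\{\tau,\tau'\})\quad(\tau\ne\tau').
\]
These formulas define $\Theta$ on $\cD$.
\end{proof}

\bigskip\noindent{\bf Step 3: From colourings to rational matrices.}

\begin{proof}[Proof of Proposition \ref{colour}(ii)]
Let $w$ be a rational colouring. Adjoin to $G$ two central involutions $a',b'$. Put $\Sigma':=\Sigma\cup\{a',b'\}$, and count $\{a',b'\}$ as one more pair. Consider
\[
\Omega_0:=\bA^G\times\{-1,1\}^{\Sigma'}\times\{1,\dots,8\}\times[0,1],
\]
with independent coordinates $(w,x,j,s)$, the last three being uniform. A generator $a\in\Sigma'$ acts by negating $x_a$ and, if $a\in\Sigma$, by replacing $w$ with $(w_{ag})_{g\in G}$. This is a measure-preserving action of $G\times\Z_2^2$.

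Below, $\Gamma$ and $\Gamma'$ range over the subgroups of the four-element groups $\langle a,b\rangle$, where $\{a,b\}$ is a pair. Conditional expectation given the $\Gamma$-invariant events of $\Omega_0$ is the average $\E_\Gamma$ over $\Gamma$.

\emph{Witnesses.} To the frame of a pair $\{a,b\}\subseteq\Sigma$ we attach the signs $x_b$, $x_a$, $x_ax_b$. To the frames containing the $B_I$ we attach
\[
b_I:=x_{b'}\big(1-2\cdot\1_{\{j=1,\ w_1\in I\}}\big),\qquad x_{a'},\qquad x_{a'}x_{b'} .
\]
The witness with sign $f$ is $S:=f$ if $\lambda=1$. If $\lambda=1/2$, it is $S:=(1+f)/4+\nu_S/2$, where the $\nu_S$ are new uniform variables, independent of each other and of $\Omega_0$. In the latter case $P(S\ge y\mid f)=1-y+\min(y,1-y)f$. In both cases, therefore,
\begin{equation}\label{wit}
\xi(S,X)=\lambda\|\E_Xf\|^2
\end{equation}
for every variable $X$ that does not involve $\nu_S$.

\emph{Generators of the invariant $\sigma$-algebras.} Let $\alpha$ be the $\Gamma$-orbit of $x$. Let $\beta$ consist of $\alpha$ and of the values $\E_\Gamma f$ for all the signs $f$ above. Then $\beta$ is $\Gamma$-invariant and takes finitely many values, with rational probabilities $p(\beta)$.

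The minimum over $\Gamma$-orbits of a Borel injection $\Omega_0\to\R$ generates the $\Gamma$-invariant events. It has a continuous law, because it determines $s$. Its probability integral transform given $\beta$ is a uniform variable $V$, independent of $\beta$, such that $(\beta,V)$ generates the same events. Assign to the values of $\beta$ consecutive subintervals of $[0,1]$, with lengths $p(\beta)$ and left endpoints $\ell(\beta)$, so that each value of $\alpha$ also occupies an interval. Then
\[
U_\Gamma:=\ell(\beta)+p(\beta)V
\]
is uniform and generates the $\Gamma$-invariant events. The interval midpoints $m(\alpha)$ and $m(\beta)$ are rational.

Set $Z:=U_{\{1\}}$ and $C_a:=U_{\langle a\rangle}$. For each pair, including $\{a',b'\}$, take $U_{\langle a\rangle}$, $U_{\langle b\rangle}$, $U_{\langle ab\rangle}$ and $U_{\langle a,b\rangle}$ as the variables $Z_1,Z_2,Z_3,C$ of the frame. If $\lambda=1$, put $Z_J^+:=Z$. If $\lambda=1/2$, write $Z=\ell(\beta)+p(\beta)V$ and put
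\[
Z_J^+:=\ell(\beta)+p(\beta)\sum_{k\ge1}(2V_k+\nu_k)4^{-k},
\]
where $V_k$ and $\nu_k$ are the binary digits of $V$ and $\nu_{B_J}$. This variable is uniform and generates $\sigma(Z,B_J)$. In the case $\lambda=1/2$, all variables are now uniform.

\emph{The matrix lies in $\cD$.} The product of any two of $\E_{\langle a\rangle}$, $\E_{\langle b\rangle}$, $\E_{\langle ab\rangle}$ is $\E_{\langle a,b\rangle}$, and their sum is $\id+2\E_{\langle a,b\rangle}$. This gives (F1)--(F3). Each sign is fixed by the corresponding subgroup of order two and is annihilated by $\E_{\langle a,b\rangle}$, so \eqref{wit} gives (F4). Conditions (D2)--(D4) also follow from \eqref{wit}, with $\pi$ the law of $w_1$. In Step 2 we then have $E_I=\{j=1,\,w_1\in I\}$, so $\Theta$ returns the edge statistic of $w$.

\emph{All off-diagonal entries are rational.} We go through the types of responses and predictors. For uniform $U$ we use the identity
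\begin{equation}\label{copy}
1-\xi(U,X)=3\,\E|U-U^*|,
\end{equation}
where $U^*$ is a conditionally independent copy of $U$ given $X$. It follows by integrating $2\,\E\Var(\1_{\{U\ge y\}}\mid X)=\E|\1_{\{U\ge y\}}-\1_{\{U^*\ge y\}}|$ over $y$.

(a) The response is a witness with sign $f$. The entry is either $1$ or given by \eqref{wit}. In \eqref{wit}, $\|\E_Xf\|^2$ equals $\E[f\,\E_\Gamma f]$, or $(\E ff')^2$ for another sign $f'$, or $1$. These numbers are rational because $w$ is rational.

(b) The response $U$ is $U_\Gamma$ or $Z_J^+$, and the predictor is a witness with sign $f$ whose noise does not enter $U$. We may replace the predictor by $f$. Since $P(f=1\mid U)$ is a rational-valued function of $\beta$, the map $y\mapsto P(U\ge y,f=1)$ is piecewise linear with rational knots and values. So the entry is rational by \eqref{xi}.

(c) The response is $U=U_\Gamma$. The predictor $Z_J^+$ gives the entry $1$. For the predictor $U_{\Gamma'}$, the pair $(U,U^*)$ has the law of $(U,U\circ g)$ with $g$ uniform on $\Gamma'$. If $g\in\Gamma$, then $U\circ g=U$. Suppose $g\notin\Gamma$. The elements of our subgroups are determined by the coordinates of $x$ that they negate. So $\alpha\circ g\ne\alpha$ everywhere, and each of $\alpha$ and $\alpha\circ g$ determines the other. The sign of $U-U\circ g$ is therefore a function of $\alpha$, and
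\[
\E|U-U\circ g|=\E|m(\alpha)-m(\alpha\circ g)|\in\Q .
\]

(d) Finally, let $\lambda=1/2$ and let the response be $U=Z_J^+$. If $d_1,d_2,\dots$ are differences of independent fair bits, then conditioning on the first non-zero term gives $\E|\sum_kd_k4^{-k}|=\sum_k8^{-k}=1/7$. The predictor $Z_I^+$ with $I\ne J$ may be replaced by $Z$. For the predictor $U_{\Gamma'}$, the copy $U^*$ arises by applying a uniform $g\in\Gamma'$ and resampling $\nu_{B_J}$. The terms with $g\ne1$ are as in (c), and the term with $g=1$ is $\E p(\beta)/7$. For the predictor $B_J$, the copy keeps $b_J$ and $\nu_{B_J}$ and resamples $(\beta,V)$. The conditional mean of $|U-U^*|$ given $(\beta,\beta^*)$ is $|m(\beta)-m(\beta^*)|$ if $\beta\ne\beta^*$, and $2p(\beta)/7$ otherwise. All these quantities are rational, and \eqref{copy} completes the proof.
\end{proof}

\bigskip\noindent{\bf Step 4: Colourings that recognize a set of integers.}

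\begin{proposition}[Recognition]\label{recognize}
Let $K\subseteq\N$ be recursively enumerable. There are an alphabet $\bA$ and a set $\cE$ of pairs $(\theta,x)$ with $x>0$, semialgebraic over $\Q$, with the following properties.
\begin{enumerate}[(i)]
\item If $\theta$ is the edge statistic of a colouring and $(\theta,x)\in\cE$, then $x=1/n$ with $n\in\N\setminus K$.
\item If $n\in\N\setminus K$, then $(\theta,1/n)\in\cE$ for the edge statistic $\theta$ of some rational colouring.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{A subgroup.} The group
\[
\langle g_1,g_2,g_3,g_4\mid g_1^{-n}g_2g_1^n=g_3^{-n}g_4g_3^n,\ n\in K\rangle
\]
is an amalgamated product of two free groups. The conjugates $g_1^{-n}g_2g_1^n$, $n\in\Z$, are freely independent, and so are the conjugates $g_3^{-n}g_4g_3^n$. Hence the displayed equation holds in the group only for $n\in K$.

Higman's theorem \cite{Hig} states that every finitely generated group with a recursively enumerable set of relations embeds in a finitely presented group. Write such an overgroup as $F/F_0$, where $F$ is free of finite rank and $F_0$ is the normal closure of finitely many relators. Following Mihailova \cite{Mih}, let
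\[
L:=\{(g,h)\in F\times F: gF_0=hF_0\}.
\]
This group is generated by the finitely many elements $(s,s)$ and $(r,1)$, where $s$ is a free generator and $r$ a relator. Indeed, $(g,h)=(gh^{-1},1)(h,h)$, and conjugating $(r,1)$ by diagonal elements gives $(r',1)$ for all conjugates $r'$ of $r$. Lift the $g_i$ to $F$, and put $t:=(g_1,g_3)$ and $y:=(g_2,g_4)$. Then
\begin{equation}\label{member}
t^{-n}yt^n\in L\iff n\in K\qquad(n\in\N).
\end{equation}
The group $\Z_2*\Z_2*\Z_2$ contains free groups of every finite rank. So $G$ contains a subgroup $H=F\times F\times\langle u\rangle\times\langle v\rangle$, with $u$ and $v$ of infinite order.

\emph{Local rules.} Consider a colouring with alphabet $\{0,1\}^5$, and write its components as $\varphi(g)$, $z(g)$, $\mu(g)$, $\delta(g)$, $e(g)$. We require that almost surely, for all $g\in G$:
\begin{enumerate}[(R1)]
\item $\mu(gv)=\mu(g)$, $\ \delta(guv)=\delta(g)$, $\ e(gu)=e(g)+\mu(g)-\delta(g)$ and $e(g)\mu(g)=0$;
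\item $\mu(gt)=\mu(gy)=\mu(g)$;
\item $\varphi(gu)=\varphi(g)$, and $\varphi(gl)=\varphi(g)$ for each of the generators $l$ of $L$;
\item $z(g)=\varphi(g)$ if $\mu(g)=1$, and $z(gu)=z(gt)$ if $\mu(gu)=0$.
\end{enumerate}
We also require
\begin{equation}\label{stat}
P(\mu(1)=1)=x,\qquad P(\mu(1)=\delta(1)=1)=x^2,\qquad P\big(\mu(u)=1,\ z(yt)\ne z(t)\big)>0 .
\end{equation}
Rule (R1) and the two equations in \eqref{stat} make $\mu$ a clock of period $1/x$. Rule (R4) applies $t$ once at each tick.

\emph{Necessity.} Put $A:=\{i\in\Z:\mu(u^i)=1\}$ and $A':=\{i\in\Z:\delta(u^i)=1\}$. By Poincar\'e recurrence, each of these sets is almost surely either empty or unbounded in both directions. Along the row $(u^iv^j)_{i\in\Z}$, the fields $\mu$ and $\delta$ are the indicators of $A$ and $A'+j$.

By (R1), $e$ vanishes at each point of $A$ and immediately after each point of $A'+j$. Summing the increments of $e$ along the row gives two facts. If $i<i'$ lie in $A$, then $A'+j$ meets $[i,i')$. If $i<i'$ lie in $A'+j$, then $A$ meets $(i,i']$. Both facts hold for every $j\in\Z$. So either $A$ and $A'$ are both empty, and we put $N=\infty$, or every gap of each set is at most every gap of the other. In the second case both sets are cosets of $N\Z$ for one random $N\in\N$.

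Average $\mu$ and $\mu\delta$ over the sites $u^iv^j$ with $0\le i,j<k$, take expectations and let $k\to\infty$. By \eqref{stat},
\[
\E[1/N]=x,\qquad\E[1/N^2]=x^2 .
\]
Hence $N$ is almost surely a constant $n\in\N$, and $x=1/n$.

Now work on the event $\mu(u)=1$. For $g\in\langle t,y\rangle$, rule (R2) gives $\mu(gu^{-i})=\mu(u^{-i})$. This equals $0$ for $0\le i<n-1$ and $1$ for $i=n-1$. Applying (R4) repeatedly, and then (R3), we find
\[
z(g)=z(gt^{n-1}u^{-(n-1)})=\varphi(gt^{n-1}).
\]
Thus $z(t)=\varphi(t^n)$ and $z(yt)=\varphi(t^n\cdot t^{-n}yt^n)$. If $n\in K$, these values agree by \eqref{member} and (R3), which contradicts \eqref{stat}. So $n\notin K$.

\emph{Sufficiency.} Let $n\notin K$. Attach independent fair bits $\phi_{gL}$ to the left cosets of $L$ in $F\times F$. Let $(i_0,j_0)$ be uniform on $\Z_n^2$ and independent of them. For $h=gu^iv^j\in H$ with $g\in F\times F$, let $k,k'\in\{0,\dots,n-1\}$ be the residues of $i+i_0$ and $i-j+j_0$ modulo $n$. Put
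\begin{gather*}
\varphi(h):=\phi_{gL},\qquad z(h):=\phi_{gt^kL},\qquad \mu(h):=\1_{\{k=0\}},\qquad \delta(h):=\1_{\{k'=0\}},\\
e(h):=\1_{\{(k-1)\bmod n\;<\;(k'-1)\bmod n\}} .
\end{gather*}
Then $e(hu)=\1_{\{k<k'\}}$. Checking the four cases according to whether $k$ and $k'$ vanish gives (R1). Rules (R2)--(R4) are immediate. By \eqref{member}, the cosets $yt^nL$ and $t^nL$ differ. So the three probabilities in \eqref{stat} equal $1/n$, $1/n^2$ and $1/(2n)$.

This field is invariant in law under left translation by $H$, and its finite-dimensional probabilities are rational. Place independent copies of it on the left cosets of $H$ in $G$. The result is a rational colouring of $G$ that satisfies (R1)--(R4) and \eqref{stat}.

\emph{Reduction to edge statistics.} Let $\mathbb B$ be a ball around $1$ in the word metric of $G$ that contains all group elements occurring in (R1)--(R4) with $g=1$ and in \eqref{stat}. Take $\bA:=(\{0,1\}^5)^{\mathbb B}$. A colouring $c$ with alphabet $\{0,1\}^5$ induces the colouring $w_g:=(c(gh))_{h\in\mathbb B}$, which is rational if $c$ is. Its edge statistic satisfies
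\begin{equation}\label{overlap}
\theta_a(\tau,\tau')=0\quad\text{unless }\tau'(h)=\tau(ah)\text{ whenever }h,ah\in\mathbb B .
\end{equation}
Conversely, if a colouring $w$ satisfies \eqref{overlap}, then induction on the length of $h$ gives $w_g(h)=w_{gh}(1)$. So $w$ is induced by $c(g):=w_g(1)$. By stationarity, (R1)--(R4) and \eqref{stat} are polynomial conditions on $x$ and the law of $w_1$. Together with \eqref{overlap} they define $\cE$.
\end{proof}

It remains to combine the steps. We use the Tarski--Seidenberg theorem \cite{BPR}: projections of semialgebraic sets are semialgebraic, and over $\Q$ a defining formula for the projection can be computed.

\begin{proof}[Proof of Theorem \ref{thmC}]
Take $\bA$ and $\cE$ from Proposition \ref{recognize}, and $d$, $\cD$, $\Theta$ from Proposition \ref{colour}. Put
\[
\cS:=\{(M,x): M\in\cD,\ (\Theta(M),x)\in\cE\}.
\]
Parts (i) of the two propositions give one inclusion. Parts (ii) give the other, with a rational matrix.
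\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
The map $(j,k)\mapsto(j+k)^2+j$ is injective on $\N^2$. Let $K$ be the image of the set of pairs $(j,k)$ such that the $j$-th Turing machine halts on input $k$. Then $K$ is recursively enumerable, and its complement is not. Apply Theorem \ref{thmC} to $\emptyset$ and to $K$, obtaining $(d_1,\cS_1)$ and $(d_2,\cS_2)$. The dimensions do not depend on $\lambda$. Put $d_0:=d_1+d_2$.

For $d\ge d_0$, let $M_1$ and $M_2$ denote the first two diagonal blocks, of sizes $d_1$ and $d_2$, of a $d\times d$ matrix $M$. If $M\in\cM$, both blocks are attainable. Conversely, any two attainable blocks extend to a matrix in $\cM$ whose other off-diagonal entries vanish: realize the blocks independently and add independent uniform variables.

(i) We have $n\notin K$ exactly if $(M_2,1/n)\in\cS_2$ for some rational $M\in\cM$. Membership of a rational point in $\cS_2$ is decidable. A list of the rational matrices in $\cM$ would therefore yield a list of $\N\setminus K$, which is impossible.

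(ii) If $\cM$ were semialgebraic, then so would be the set of $x$ such that $(M_1,x)\in\cS_1$ for some $M\in\cM$. This set is $\{1/n:n\in\N\}$, which is not a finite union of points and intervals.

(iii) For $j\in\N$, consider the following statement about $M$: there are no $x_1,x_2>0$ with
\[
(M_1,x_1)\in\cS_1,\qquad(M_2,x_2)\in\cS_2,\qquad 1/x_2=(j+1/x_1)^2+j .
\]
It is equivalent to a law that can be computed from $j$. This law holds on $\cM$ exactly if the $j$-th machine halts on every input. The set of such $j$ is not recursively enumerable, by the usual diagonal argument. Hence neither is the set of laws that hold on $\cM$.
\end{proof}

\section{Discussion}

The range $[0,1]$ and the information gain inequality are the only continuous constraints on the values of Azadkia \& Chatterjee's rank correlation, even for smooth positive densities. Any approximate transitivity in a network of $T$-values, and any guarantee for a greedy search based on $T$, must therefore come from assumptions on the model. Exact independence and exact functional dependence do impose further constraints. In a fixed large dimension, these are rich enough to make the compatibility problem undecidable.

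Two questions remain open. We do not know the smallest dimension in which the set of Chatterjee matrices fails to be semialgebraic or decidable. We also do not know whether the problem is decidable for absolutely continuous distributions, where exact independence may occur but functional dependence may not.

\end{document}
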